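# A short proof of the chi-square limit for goodness-of-fit tests based on trigonometric moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desgagné and Ouimet showed that the first two trigonometric moments of probability-integral-transformed data remain asymptotically normal when nuisance parameters are estimated, and that the associated quadratic form converges to a $\chi_2^2$ distribution. They deduced this from a general theorem on $U$-statistics, whose proof requires a uniform law of large numbers. We give a direct proof consisting of a deterministic Taylor inequality and one application of Fubini's theorem, followed by the ordinary law of large numbers and central limit theorem. It applies to every asymptotically linear estimator, under weaker smoothness conditions than the original ones. The limit under local alternatives is also recovered, and the Cauchy family shows that invertibility of the covariance matrix has to be assumed.

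**Keywords:** goodness-of-fit, nuisance parameter, probability integral transform, smooth test, trigonometric moments.

## 1 Introduction

A parametric model is usually checked on the same data that were used to fit it. Estimation draws the model toward the sample and thereby changes the null distribution of a goodness-of-fit statistic, even in the limit. Determining this change is the main theoretical task in calibrating a test of a composite hypothesis.

The smooth tests of Neyman [9] apply the probability integral transform to the observations and average a few orthogonal functions of the result. Thomas and Pierce [12] treated polynomials under composite hypotheses, and Langholz and Kronmal [6] used the Fourier basis. Desgagné and Ouimet [4] normalized the first cosine and sine moments by their full asymptotic covariance matrix, obtaining a statistic $T_n$. Their main result [4, Propositions 1 and 2 and Remark 1] is that the normalized vector is asymptotically standard normal, so that $T_n\rightsquigarrow\chi_2^2$.

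The obstacle in proving such a result is that each summand depends on the whole sample through the estimator. One standard approach expands the sample mean in the parameter and controls the averaged derivative at a random intermediate point by a uniform law of large numbers; see, e.g., Newey and McFadden [8]. This is the method of Desgagné, Genest and Ouimet [3], whose Theorem 1 is the result invoked in [4]. A second approach bounds the fluctuations of a centered random process. It is followed by Randles [11] for $U$-statistics, and by Durbin [5] and van der Vaart [13, Theorem 19.23] for the empirical process with estimated parameters. Both approaches need a probabilistic estimate that holds uniformly over an infinite family of functions.

No such estimate is needed for $T_n$. The parameter enters only through the cumulative distribution function (CDF). Because the CDF is an integral of the density, its first-order expansion in the parameter holds uniformly in the observation. The error in every summand then obeys one deterministic bound, into which the estimator can be substituted however it depends on the data.

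The ingredients are classical. Differentiability of the CDF in the supremum norm is borrowed from the second approach, where it is paired with Donsker's theorem. Linearizing a smooth function of an estimated CDF is familiar from the theory of rank statistics [2]. The expression of the estimation effect as a covariance with the score is also well known [8, 10]. What we add is the observation that these elementary steps suffice on their own.

Our contributions are as follows:

1. We prove the main result of [4], for maximum likelihood (ML) and general estimators alike, with no uniform law of large numbers and no empirical process theory.

2. We replace the three continuity and domination conditions of [3] by one differentiability condition at the true parameter, which they imply. This condition also admits densities with a corner or a cusp, such as the Laplace density.

3. We show that the Cauchy family, listed among the special cases in [4], has to be excluded when both of its parameters are estimated by ML.

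Section 2 states the result and compares its assumptions with the original ones. Section 3 examines specific distributions, Section 4 treats local alternatives, and Section 5 concludes. The proofs are given in the Supplementary material below, where Section S1 contains the whole proof of the main result.

## 2 Null distribution of the tests based on trigonometric moments

Let $\{F(\cdot\mid\theta):\theta\in\Theta\}$ be a family of CDFs on $\mathbb R$ with densities $f(\cdot\mid\theta)$, where $\Theta\subseteq\mathbb R^p$ is open. The null hypothesis $\mathcal H_0$ states that $X_1,\dots,X_n$ are i.i.d. with CDF $F(\cdot\mid\theta_0)$ for some unknown $\theta_0\in\Theta$. Define

$$
\tau(x,\theta)=\begin{bmatrix}\cos\{2\pi F(x\mid\theta)\}\\ \sin\{2\pi F(x\mid\theta)\}\end{bmatrix},
\qquad
\begin{bmatrix}C_n(\theta)\\ S_n(\theta)\end{bmatrix}=\frac1n\sum_{i=1}^n\tau(X_i,\theta).
$$

Let $s(x,\theta)=\partial_\theta\ln f(x\mid\theta)$ be the score, taken to be zero where the density vanishes. Let $r(x,\theta)\in\mathbb R^p$ be the function that represents the estimator $\hat\theta_n$ in Assumption B2 below. With every function evaluated at $(X,\theta)$ and $X\sim F(\cdot\mid\theta)$, put

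$$
G(\theta)=\mathsf E(\tau s^\top),\qquad J(\theta)=\mathsf E(\tau r^\top),\qquad R(\theta)=\mathsf E(rr^\top),
$$

and

$$
\Sigma(\theta)=\tfrac12I_2-G(\theta)R(\theta)^{-1}J(\theta)^\top-J(\theta)R(\theta)^{-1}G(\theta)^\top+G(\theta)R(\theta)^{-1}G(\theta)^\top. \tag{1}
$$

The statistics of interest are

$$
Z_n=\sqrt n\,[C_n(\hat\theta_n),S_n(\hat\theta_n)]^\top,
\qquad
T_n=Z_n^\top\Sigma(\hat\theta_n)^{-1}Z_n .
$$

They may be defined arbitrarily when these formulas do not make sense, an event whose probability tends to zero under the assumptions below.

From now on, an omitted parameter is equal to $\theta_0$. Thus $F(x)=F(x\mid\theta_0)$, $G=G(\theta_0)$, and so on, and $X\sim F$. The Euclidean norm is denoted by $\|\cdot\|$.

**B1 (model).** One has $\mathsf E\|s(X)\|<\infty$ and, with $D(x)=\int_{-\infty}^x s(y)f(y)\,\mathrm dy$,

$$
\eta(t):=\sup_{x\in\mathbb R}\big|F(x\mid\theta_0+t)-F(x)-D(x)^\top t\big|=o(\|t\|),\qquad t\to0 .
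$$

**B2 (estimator).** One has $\mathsf E\,r(X)=0$, the matrix $R$ is finite and positive definite, and under $\mathcal H_0$,

$$
\sqrt n\,(\hat\theta_n-\theta_0)=R^{-1}\frac1{\sqrt n}\sum_{i=1}^n r(X_i)+o_{\mathsf P}(1).
$$

**B3 (normalization).** The map $\theta\mapsto\Sigma(\theta)$ is continuous at $\theta_0$, and $\Sigma(\theta_0)$ is invertible.

**Proposition 1.** *Suppose that B1 and B2 hold. Then, under $\mathcal H_0$ and as $n\to\infty$,*

$$
Z_n=\frac1{\sqrt n}\sum_{i=1}^n\big\{\tau(X_i)-GR^{-1}r(X_i)\big\}+o_{\mathsf P}(1)\ \rightsquigarrow\ \mathcal N_2\big(0,\Sigma(\theta_0)\big). \tag{2}
$$

*If B3 also holds, then*

$$
\Sigma(\hat\theta_n)^{-1/2}Z_n\rightsquigarrow\mathcal N_2(0,I_2)
\qquad\text{and}\qquad
T_n\rightsquigarrow\chi_2^2. \tag{3}
$$

*Proof.* See Section S1.

**Remark 1.** As in [4, Remark 1], the regular ML case is the one in which B2 holds with $r=s$. Then $J(\theta)=G(\theta)$, the matrix $R(\theta)$ is the Fisher information $I(\theta)$, and (1) becomes

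$$
\Sigma(\theta)=\tfrac12I_2-G(\theta)I(\theta)^{-1}G(\theta)^\top .
$$

If some components of $\theta_0$ are known, Proposition 1 is applied to the family indexed by the remaining ones.

We next check that no generality has been lost. The regularity conditions behind [4] are Assumptions A1–A4 of [3]. For the kernel $\tau$, A1 and A2 hold automatically, and A4 is B2. Assumption A3 requires the following on a closed ball centered at $\theta_0$, for all $x\in\mathbb R$, $i\in\{1,2\}$ and $j\in\{1,\dots,p\}$:

- (a) $\partial_{\theta_j}\tau_i(x,\theta)$ is continuous in $\theta$;
- (b) $|\partial_{\theta_j}\tau_i(x,\theta)|\le K_{ij}(x)$, where $\mathsf E K_{ij}(X)<\infty$;
- (c) $|\partial_{\theta_j}f(x\mid\theta)|\le L_j(x)$, where $\int|\tau_i(x)|L_j(x)\,\mathrm dx<\infty$.

**Proposition 2.** *Each of the following conditions implies B1.*

*(i) There is a Lebesgue integrable function $L$ such that, for almost every $x$, the map $\theta\mapsto f(x\mid\theta)$ is differentiable at $\theta_0$ and $|f(x\mid\theta_0+t)-f(x)|\le L(x)\|t\|$ for all $t$ in a fixed neighborhood of $0$.*

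*(ii) The model is differentiable in quadratic mean at $\theta_0$, that is, $\mathsf E\|s(X)\|^2<\infty$ and*

$$
\int\Big\{\sqrt{f(x\mid\theta_0+t)}-\sqrt{f(x)}-\tfrac12t^\top s(x)\sqrt{f(x)}\Big\}^2\mathrm dx=o(\|t\|^2).
$$

*(iii) Assumption A3 holds. Its part (b) may be omitted.*

*Proof.* See Section S2.

**Remark 2.** Assumption B3 is not an additional restriction. Invertibility is presupposed by the use of $\Sigma^{-1/2}$ in [3] and [4]. Continuity is assumed in [3, Theorem 1] in an almost-everywhere form, which has to be understood as including $\theta_0$, since B2 says nothing about $r(\cdot,\theta)$ at other points. For example, in the model $\mathcal N(\theta,1)$ with the sample mean as estimator, take $r=s$ at $\theta_0$ and $r=2s$ elsewhere. Then $\Sigma(\hat\theta_n)=\frac12I_2-\frac34GG^\top$ almost surely, whereas the limiting covariance is $\frac12I_2-GG^\top$, with $G\ne0$.

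**Remark 3.** Even for a kernel of degree one, the method of [3] has to control the random function $\theta\mapsto n^{-1}\sum_i\partial_\theta\tau(X_i,\theta)$ on a neighborhood of $\theta_0$. This calls for continuity of the derivative, an integrable envelope, and a uniform law of large numbers. The limit is then identified by differentiating under the integral sign. In Section S1, the random function is replaced by the sample mean of one fixed bounded matrix, whose expectation is computed directly. The theorem of [3] covers arbitrary kernels, whereas our argument relies on $\tau$ being a smooth function of the CDF.

## 3 Results for specific distributions

Three cases considered in [4] deserve separate attention. The exponential power distribution (EPD), whose standardized density is proportional to $\exp(-|y|^\lambda/\lambda)$, violates A3(c) for $\lambda\le1$ when the location is unknown, because its density is not differentiable at the mode. The uniform distribution has a support that depends on its parameters, and is handled in [4] by letting $\lambda\to\infty$ in the EPD covariance matrix. The Cauchy distribution is smooth, but violates B3.

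**Proposition 3.**

*(i) Let $f_*$ be a positive, locally absolutely continuous density with $\int(1+|y|)|f_*'(y)|\,\mathrm dy<\infty$. Then its location–scale family satisfies B1 at every parameter value. This includes the EPD with any known $\lambda>0$, and in particular the Laplace distribution.*

*(ii) For the uniform family with endpoints estimated by the sample minimum and maximum, $Z_n\rightsquigarrow\mathcal N_2(0,\frac12I_2)$ under $\mathcal H_0$.*

*(iii) For the Cauchy family with location and scale estimated by ML, $\Sigma(\theta)=0$ for every $\theta$. Moreover, $Z_n=0$ whenever $\hat\theta_n$ solves the likelihood equations.*

*Proof.* See Section S3.

**Remark 4.** By part (iii), the ML-based statistic $T_n$ is undefined for the two-parameter Cauchy family. The underlying fact is known in directional statistics. McCullagh [7] describes the Möbius correspondence between the real and circular Cauchy families, and Bolón and Paindaveine [1, Equation (4.4) and Corollary 5.1] show that ML estimation in the spherical Cauchy model removes the harmonics of degree one.

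## 4 Asymptotic distribution under local alternatives

Embed the null density in a family of densities $h(\cdot\mid\phi)$, indexed by an open subset of $\mathbb R^q$, with $h(\cdot\mid\phi_0)=f$. Under the local alternatives $\mathcal H_{1,n}(\delta)$, the observations are i.i.d. with density $h(\cdot\mid\phi_n)$, where $\sqrt n(\phi_n-\phi_0)\to\delta$.

The noncentral limit of $T_n$ in [4, Section 5] follows from (2) by the usual contiguity argument, for which we claim no novelty. As in [3], the argument rests on differentiability in quadratic mean, which we assume explicitly.

**Proposition 4.** *Suppose that B1–B3 hold and that $h$ is differentiable in quadratic mean at $\phi_0$ with score $s_\phi$. Put*

$$
M=\mathsf E\{\tau(X)s_\phi(X)^\top\}-GR^{-1}\mathsf E\{r(X)s_\phi(X)^\top\}.
$$

*Then, under $\mathcal H_{1,n}(\delta)$, the statistic $T_n$ converges in distribution to a chi-square variable with two degrees of freedom and noncentrality parameter $\delta^\top M^\top\Sigma(\theta_0)^{-1}M\delta$.*

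*Proof.* See Section S4.

## 5 Summary and outlook

We derived the null limit of $T_n$ by linearizing the kernel before averaging it. Since the linearization error is bounded uniformly in the observation, only the classical limit theorems for i.i.d. sums are needed.

The same proof applies to $\tau(x,\theta)=g\{F(x\mid\theta)\}$ for any twice continuously differentiable $g:[0,1]\to\mathbb R^d$ with integral zero. One extends $g$ to $\mathbb R$ with bounded first and second derivatives and replaces $\frac12I_2$ by $\int_0^1gg^\top$. This covers any fixed number of harmonics or Legendre polynomials. Because inequality (4) below is explicit, it may also be useful when the number of components grows with $n$, a question we have not pursued.

## Supplementary material

### S1 Proof of Proposition 1 for the null distribution

Let $g(u)=[\cos(2\pi u),\sin(2\pi u)]^\top$, so that $\tau(x,\theta)=g\{F(x\mid\theta)\}$, and define the $2\times p$ matrix

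$$
A(x)=g'\{F(x)\}D(x)^\top .
$$

It is bounded, because $\|g'\|=2\pi$ and $\|D(x)\|\le c:=\mathsf E\|s(X)\|$.

*Step 1: a deterministic inequality.* Since $\|g'\|=2\pi$ and $\|g''\|=4\pi^2$, adding and subtracting $g(u+v)$ gives, for all real $u,v,w$,

$$
\|g(w)-g(u)-g'(u)v\|\le2\pi|w-u-v|+2\pi^2v^2 .
$$

Take $u=F(x)$, $v=D(x)^\top t$ and $w=F(x\mid\theta_0+t)$. For all $x$ and all $t$ with $\theta_0+t\in\Theta$, we obtain

$$
\|\tau(x,\theta_0+t)-\tau(x)-A(x)t\|\le2\pi\eta(t)+2\pi^2c^2\|t\|^2=:\varepsilon(t)\|t\|, \tag{4}
$$

where $\varepsilon(0)=0$ and, by B1, $\varepsilon(t)\to0$ as $t\to0$.

*Step 2: the mean of $A$.* Letting $x\to\infty$ in B1 gives $t^\top\mathsf E\,s(X)=o(\|t\|)$, so $\mathsf E\,s(X)=0$. As $g'$ is bounded and $sf$ is integrable, Fubini's theorem yields

$$
\begin{aligned}
\mathsf EA(X)&=\int\Big[\int_y^\infty g'\{F(x)\}f(x)\,\mathrm dx\Big]s(y)^\top f(y)\,\mathrm dy\\
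&=\int\{g(1)-\tau(y)\}s(y)^\top f(y)\,\mathrm dy=-G.
\end{aligned} \tag{5}
$$

*Step 3: averaging.* Put $t_n=\hat\theta_n-\theta_0$. By B2 and the central limit theorem, $\sqrt n\,t_n=O_{\mathsf P}(1)$. Inequality (4) holds for every $x$ and $t$, so we may take $x=X_i$ and $t=t_n$, sum over $i$, and divide by $\sqrt n$:

$$
\Big\|Z_n-\frac1{\sqrt n}\sum_{i=1}^n\tau(X_i)-\Big\{\frac1n\sum_{i=1}^nA(X_i)\Big\}\sqrt n\,t_n\Big\|\le\varepsilon(t_n)\|\sqrt n\,t_n\|=o_{\mathsf P}(1).
$$

By (5) and the law of large numbers, the matrix in braces converges in probability to $-G$. Substituting B2 gives the expansion in (2).

Since $F(X)$ is uniform on $(0,1)$, we have $\mathsf E\tau(X)=0$ and $\mathsf E\{\tau(X)\tau(X)^\top\}=\frac12I_2$. The summands in (2) are therefore i.i.d. and centered, and their covariance matrix is (1) at $\theta_0$. The central limit theorem completes the proof of (2).

Under B3, $\Sigma(\hat\theta_n)^{-1/2}\to\Sigma(\theta_0)^{-1/2}$ in probability, and (3) follows from Slutsky's theorem and the continuous mapping theorem. ∎

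### S2 Proof of Proposition 2 for the regularity conditions

Writing each CDF as the integral of its density gives

$$
\eta(t)\le\int\big|f(x\mid\theta_0+t)-f(x)-t^\top s(x)f(x)\big|\,\mathrm dx. \tag{6}
$$

(i) The gradient of $f(x\mid\cdot)$ at $\theta_0$ equals $s(x)f(x)$. This is true also where $f(x)=0$, since $\theta_0$ is then an interior minimum. In particular, $\|s\|f\le L$ almost everywhere. After division by $\|t\|$, the integrand in (6) is at most $2L$ and tends to zero almost everywhere. Dominated convergence gives B1.

(ii) Put $a=\sqrt{f(\cdot\mid\theta_0+t)}$, $b=\sqrt f$ and $\ell=\frac12t^\top s\,b$. The integrand in (6) equals $|(a-b)^2+2b(a-b-\ell)|$. By the Cauchy–Schwarz inequality,

$$
\eta(t)\le\|a-b\|_{L^2}^2+2\|a-b-\ell\|_{L^2}=O(\|t\|^2)+o(\|t\|).
$$

(iii) Since $|\tau_1|+|\tau_2|\ge1$, A3(c) makes $L=\sum_jL_j$ integrable. The mean value theorem, applied one coordinate at a time, gives $|f(x\mid\theta_0+t)-f(x)|\le L(x)\|t\|$. Thus, for a density that is differentiable in $\theta$ at $\theta_0$, A3(c) alone is a special case of (i).

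For completeness, suppose that A3(c) is read as providing only partial derivatives. By the last bound, $F(x\mid\cdot)$ is continuous at $\theta_0$. Near $\theta_0$, the function $2\pi F(x\mid\cdot)$ is therefore a smooth branch of the polar angle applied to $\tau(x,\cdot)$, and so it is differentiable by A3(a). Applying (i) along each coordinate axis shows that the gradient of $F(x\mid\cdot)$ at $\theta_0$ is $D(x)$. Hence

$$
\rho_t(x):=\frac{F(x\mid\theta_0+t)-F(x)-D(x)^\top t}{\|t\|}\longrightarrow0\quad\text{for each }x,
\qquad
|\rho_t(y)-\rho_t(x)|\le2\Big|\int_x^yL\Big| .
$$

Given $\gamma>0$, choose finitely many points that divide $\mathbb R$ into intervals over each of which $L$ has integral at most $\gamma$. Convergence at these points gives $\limsup_{t\to0}\sup_x|\rho_t(x)|\le2\gamma$, and B1 follows. ∎

### S3 Proof of Proposition 3 for the specific distributions

In parts (i) and (iii), write $\theta=[\mu,\sigma]^\top$ and $y=(x-\mu)/\sigma$.

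(i) The functions $f_*(y)$ and $yf_*(y)$ have integrable derivatives, so they have limits at $\pm\infty$. These limits are zero because $f_*$ is integrable. Consequently,

$$
\partial_\theta F(x\mid\theta)=-\sigma^{-1}f_*(y)\,[1,\ y]^\top
$$

extends continuously to the compact set $[-\infty,\infty]\times B$, where $B\subset\Theta$ is a closed ball centered at $\theta_0$. Uniform continuity and the mean value theorem give the expansion in B1, with $\partial_\theta F(x\mid\theta_0)$ in place of $D(x)$.

This gradient vanishes at $x=-\infty$ and is locally absolutely continuous in $x$. At $\theta=\theta_0$, its derivative in $x$ is almost everywhere equal to the integrable function

$$
-\sigma^{-2}\big[f_*'(y),\ f_*(y)+yf_*'(y)\big]^\top=s(x)f(x).
$$

The gradient therefore equals $D(x)$. For the EPD, $|f_*'(y)|=|y|^{\lambda-1}f_*(y)$ for $y\neq0$, so the hypotheses hold for every $\lambda>0$.

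(ii) On $[X_{(1)},X_{(n)}]$, the fitted and true CDFs are both affine. Their absolute differences at the two endpoints are $F(X_{(1)})$ and $1-F(X_{(n)})$, each of which has mean $1/(n+1)$. Since $g$ is $2\pi$-Lipschitz,

$$
\mathsf E\Big\|Z_n-\frac1{\sqrt n}\sum_{i=1}^n\tau(X_i)\Big\|\le\frac{4\pi\sqrt n}{n+1}\longrightarrow0 .
$$

The central limit theorem gives the claim.

(iii) Here $2\pi F(x\mid\theta)=\pi+2\arctan y$ and $f(x\mid\theta)=\{\pi\sigma(1+y^2)\}^{-1}$. Hence

$$
\tau(x,\theta)=\frac1{1+y^2}\begin{bmatrix}y^2-1\\-2y\end{bmatrix},
\qquad
s(x,\theta)=\frac1{\sigma(1+y^2)}\begin{bmatrix}2y\\y^2-1\end{bmatrix}.
$$

Thus $\tau(x,\theta)=K(\theta)s(x,\theta)$, where $K(\theta)=\sigma\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, and the likelihood equations are exactly $C_n(\theta)=S_n(\theta)=0$. Moreover, at every $\theta$ we have $G=KI$, so that $GI^{-1}G^\top=KIK^\top=\mathsf E(\tau\tau^\top)=\frac12I_2$. By Remark 1, $\Sigma(\theta)=0$. ∎

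### S4 Proof of Proposition 4 for local alternatives

Let $\Lambda_n$ be the log-likelihood ratio of $\mathcal H_{1,n}(\delta)$ to $\mathcal H_0$. We use two standard results, neither of which is needed for Proposition 1.

First, by [13, Theorem 7.2], differentiability in quadratic mean implies that $\mathsf E\,s_\phi(X)=0$ and that, under $\mathcal H_0$,

$$
\Lambda_n=\frac1{\sqrt n}\sum_{i=1}^n\delta^\top s_\phi(X_i)-\frac v2+o_{\mathsf P}(1),
\qquad v=\mathsf E\big[\{\delta^\top s_\phi(X)\}^2\big]<\infty .
$$

Second, suppose that under $\mathcal H_0$,

$$
\begin{bmatrix}Z_n\\ \Lambda_n\end{bmatrix}\rightsquigarrow
\mathcal N_3\left(\begin{bmatrix}0\\-v/2\end{bmatrix},\begin{bmatrix}\Sigma&m\\ m^\top&v\end{bmatrix}\right). \tag{7}
$$

Then Le Cam's first and third lemmas [13, Chapter 6] state that the alternatives are contiguous to the null, and that $Z_n\rightsquigarrow\mathcal N_2(m,\Sigma)$ under them.

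By (2), the expansion of $\Lambda_n$ and the central limit theorem, (7) holds with $m=M\delta$. By contiguity, $\Sigma(\hat\theta_n)\to\Sigma(\theta_0)$ in probability under $\mathcal H_{1,n}(\delta)$ as well. Therefore,

$$
\Sigma(\hat\theta_n)^{-1/2}Z_n\rightsquigarrow\mathcal N_2\big(\Sigma(\theta_0)^{-1/2}M\delta,\ I_2\big),
$$

and taking squared norms proves the proposition. ∎
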